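# A Short Proof of the Sample Complexity Bound for Geometry-Aware Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loki adaptor of Roberts et al. lets a classifier predict labels absent from its training data by taking a Fréchet mean in the label metric. Its main guarantee is a pair of finite-sample risk bounds under a Gaussian feature model. We give a short, self-contained proof of both bounds, with the same estimator, sample size requirement and baselines. The proof has two ingredients: (i) a one-line comparison of Gaussian weights, which replaces both an entropy argument and an integration along a path of posteriors, and (ii) a deterministic bound on the median, which reduces mean estimation to a chi-square tail. The universal constants drop from 140 and 550 to 108 and 432.

## 1 Introduction

A classifier trained on a few classes can still say something about the others, provided that we know how far apart the labels are. Loki, introduced by Roberts et al. [1], does this by returning the label with the least average squared distance to the observed classes, weighted by the classifier's probabilities.

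How much training data does this rule need? Theorem 4.1 of [1] answers the question for Gaussian features: the risk is at most a fixed baseline plus a term of order $n^{-1/2}$. Its proof rests on three separate arguments. An entropy calculation shows that the posterior concentrates on means near the input. Differentiating and integrating the posterior along a path from the true means to their estimates shows that it is stable. A coordinate-by-coordinate majority argument controls the median-of-means estimator.

We show that less is needed. First, concentration and stability of the posterior are *two instances of one inequality*, which is just $e^u\ge1+u$. Second, the majority argument can be dropped, since a median is bounded by a constant times the root mean square. Together these give the full theorem without using any result of [1].

## 2 Background

We recall the model and estimator of [1], and then trace the ideas used in the proof.

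**Problem Setting.** The labels form a finite metric space $(\mathcal Y,\rho)$ of diameter $D$. We write $\rho$ for the metric and keep $d\ge1$ for the feature dimension. Given the label $y$, the feature is $x\sim\mathcal N(\mu_y,I_d)$, where $\|\mu_y\|\le R$ in the Euclidean norm. There are $K$ observed labels $\Lambda=\{y_1,\dots,y_K\}$, with $2\le K\le|\mathcal Y|$, and their means $\mu_i=\mu_{y_i}$ satisfy
$$
\max_{y\in\mathcal Y}\min_{i\in[K]}\|\mu_y-\mu_i\|\le h:=\frac{2R}{K^{1/d}-1}.\tag{1}
$$
Appendix A.2 shows that such a choice is always possible. Training uses $n$ i.i.d. examples with labels uniform on $\Lambda$. The test pair $(x,y_*)$ is independent of them, with $y_*$ uniform on $\mathcal Y$.

**Median-of-Means Estimator.** Given $0<\delta<1$, set $\ell=\log(4dK/\delta)$ and take the least odd integer $b\ge4\ell$. If class $i$ has $n_i\ge2b$ examples, group them in order of appearance into $b$ blocks of size $\lfloor n_i/b\rfloor$, ignoring any left over. The estimate $\hat\mu_i$ is the coordinatewise median of the block averages. If $n_i<2b$, then $\hat\mu_i=0$.

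**Fréchet Mean Estimator.** The exact and fitted posteriors on $\Lambda$ are the probability vectors
$$
\mathbf P_i(x)\propto e^{-\|x-\mu_i\|^2/2},\qquad \widehat{\mathbf P}_i(x)\propto e^{-\|x-\hat\mu_i\|^2/2}.
$$
For a probability vector $w$, put $\Psi_w(y)=\sum_iw_i\rho^2(y,y_i)$. Loki predicts a minimizer $\hat y_*$ of $\Psi_{\widehat{\mathbf P}(x)}$ over $\mathcal Y$, breaking ties by a fixed rule. Its risk is compared with the baseline $\mathcal C_\Lambda=4\,\mathbb E\,\Psi_{\mathbf P(x)}(y_*)$.

### 2.1 Relation to Prior Work

Our argument draws on three lines of work.

**Geometry-Aware Adaptation.** The theorem is due to Roberts et al. [1], whose proof is the only earlier one we know. We keep their plan of localizing the weights, their Chernoff bound on class counts, and their triangle-inequality steps from the weights to the risk. *Our contribution is to replace the three arguments on which that plan depends.*

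**Gaussian Mixtures and Posterior Stability.** Bounding a posterior second moment by the logarithm of the inverse mixture density is a known device in empirical Bayes theory, used by Jiang and Zhang [2] and by Saha and Guntuboyina [3]. Lemma A.1(a) is a finite case of that bound. Sprungk [4, Theorem 8] and Cvetković and Lie [5, Proposition 3.5] compare posteriors through their unnormalized densities, and the latter divide by the larger normalizer, as we do. The tangent bound $e^u\ge1+u$ is also the textbook route to Gibbs' inequality. *We keep that bound term by term, so that it gives localization and stability together.*

**Median-Based Estimation.** The usual analysis of median-of-means, followed in [1], combines Chebyshev's inequality with a majority argument; see [6]. Deterministic second-moment bounds for the coordinatewise median are familiar in robust aggregation [7, Proposition 5]. *For Gaussian blocks, a bound of this second kind already gives the required rate.*

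## 3 Framework

Both posteriors depend on $x$ only through a vector of distances, so we work with such vectors directly. For $r\in[0,\infty)^K$, define
$$
W(r)=\sum_{i=1}^Ke^{-r_i^2/2},\qquad p_i(r)=\frac{e^{-r_i^2/2}}{W(r)}.
$$
If $W(s)\le W(r)$, then $p_i(s)\ge p_i(r)\,e^{(r_i^2-s_i^2)/2}$. Applying $e^u\ge1+u$ gives the **comparison inequality**
$$
p_i(r)-p_i(s)\le\tfrac12\,p_i(r)\,(s_i^2-r_i^2)\qquad\text{for all }i,\text{ whenever }W(s)\le W(r).\tag{2}
$$

We use it in two ways. Taking $s$ constant and summing over $i$ shows that $p(r)$ concentrates on small distances. Taking $s$ close to $r$ and summing the positive parts bounds the total variation distance
$$
\mathrm{TV}(p,q)=\sum_i(p_i-q_i)_+=\tfrac12\|p-q\|_1 .
$$
Because this distance is symmetric, we can always arrange that $r$ has the larger normalizer. The change in the normalizer therefore never has to be estimated.

## 4 Theoretical Results

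**Challenges and Opportunities.** Moving a mean by $\varepsilon$ changes its log-weight by up to about $\varepsilon$ times its distance from $x$. A worst-case softmax bound thus costs a factor of order $R$, while the theorem allows $R$ to enter only through $h$, which can be far smaller. In (2), each change comes multiplied by its own weight, so distant means contribute little.

### 4.1 Sample Complexity

Write
$$
H=\sqrt d+\frac{2R}{K^{1/d}-1}+\sqrt{2\log K},\qquad G=H+\sqrt d .
$$

**Theorem 4.1 (Loki sample complexity [1]).** *Let $0<\delta<1$ and $n\ge24K\log(4dK/\delta)$. The following hold on a training event of probability at least $1-\delta$, with expectations taken over the test pair. For any label metric,*
$$
\mathbb E\,\rho^2(y_*,\hat y_*)\le\mathcal C_\Lambda+108\,D^2H\sqrt{\frac{dK\log(4dK/\delta)}{n}}.\tag{3}
$$
*If some $L>0$ satisfies $\rho(y,z)\le L\|\mu_y-\mu_z\|$ for all $y,z\in\mathcal Y$, then also*
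$$
\mathbb E\,\rho^2(y_*,\hat y_*)\le4L^2G^2+432\,L^2G\sqrt{\frac{dK\log(4dK/\delta)}{n}}.\tag{4}
$$
*Either right-hand side may be replaced by its minimum with $D^2$.*

The proof is in Appendix A.1. The statement in [1] leaves the two universal constants implicit, and the proof there gives 140 and 550.

### 4.2 Comparison with the Original Proof

The table covers only steps that [1] needs for this theorem, all of which appear in its Section A.1.1.

| Step | Roberts et al. [1] | This paper |
|---|---|---|
| Localizing the weights | Entropy identity and the maximum-entropy bound | Sum (2) |
| Perturbing the means | Interpolate the means, differentiate the posterior, localize along the whole path, and integrate | Sum the positive parts of (2) |
| Bounding the median | Chebyshev's inequality in each block and coordinate, then union bounds over subsets of blocks and over coordinates | One chi-square tail per class |

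The shorter route loses nothing in the perturbation step: it recovers the pointwise posterior bound of [1] exactly. Our treatment of the median does use that the training features are Gaussian, as the theorem assumes, whereas the corresponding step of [1] uses only their variance.

## 5 Conclusion

We proved the Loki sample complexity theorem at full strength from one comparison of Gaussian weights and a root-mean-square bound on the median. The comparison also explains why localization and stability are governed by the same radius: localization is the special case in which one compares with equal distances.

## A Deferred Proofs

Appendix A.1 proves the theorem. Appendix A.2 checks that its hypothesis (1) can always be met.

### A.1 Proof of Theorem 4.1 (Loki sample complexity)

We treat the weights, then the means, and then combine the two.

**Lemma A.1 (Localization and stability).** *Let $r,s\in[0,\infty)^K$ and $T,\varepsilon\ge0$, and suppose that $W(r)\ge Ke^{-T^2/2}$. Then:*

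*(a) $\sum_ip_i(r)\,r_i^2\le T^2$.*

*(b) If $|r_i-s_i|\le\varepsilon$ for all $i$, then $\mathrm{TV}(p(r),p(s))\le\varepsilon(T+\varepsilon/2)$.*

*Proof.* (a) The constant vector $(T,\dots,T)$ has normalizer $Ke^{-T^2/2}\le W(r)$. Use it in place of $s$ in (2) and sum over $i$. The left side sums to zero, which gives the claim.

(b) If $W(s)>W(r)$, exchange $r$ and $s$; the hypotheses still hold. Now (2) and $s_i\le r_i+\varepsilon$ give
$$
\bigl(p_i(r)-p_i(s)\bigr)_+\le\varepsilon\,p_i(r)\,(r_i+\varepsilon/2).
$$
Sum over $i$, noting that $\sum_ip_i(r)r_i\le T$ by (a) and Cauchy–Schwarz. ∎

**Lemma A.2 (Mean estimation).** *If $n\ge24K\ell$, then with probability at least $1-\delta$,*
$$
\max_i\|\hat\mu_i-\mu_i\|\le\varepsilon:=12\sqrt{dK\ell/n}.
$$

*Proof.* Fix $i$. The Chernoff bound $\Pr(B\le\mathbb EB/2)\le e^{-\mathbb EB/8}$ for a binomial variable $B$ [8, Theorem 4.5] shows that $n_i\ge n/(2K)$ except with probability at most $e^{-\ell}$. Condition on training labels for which this holds. Since $b<4\ell+2\le6\ell$, we have $n_i\ge12\ell\ge2b$, and the block size $m$ satisfies $m\ge n_i/(2b)\ge n/(24K\ell)$.

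The block averages are $\mu_i+g_k/\sqrt m$, where $g_1,\dots,g_b$ are independent $\mathcal N(0,I_d)$ vectors. Among $b$ real numbers, at least half are no closer to zero than their median, so the squared median is at most twice their mean square. Summing this over coordinates gives
$$
\|\hat\mu_i-\mu_i\|^2\le\frac{2S}{mb},\qquad S=\sum_{k=1}^b\|g_k\|^2\sim\chi^2_{bd}.
$$
As $\mathbb Ee^{S/4}=2^{bd/2}\le e^{bd/2}$, Markov's inequality gives $\Pr(S>3bd)\le e^{-bd/4}\le e^{-\ell}$. Outside this event, the squared error is at most $6d/m\le\varepsilon^2$. Over all classes, the failure probability is at most $2Ke^{-\ell}\le\delta$. ∎

*Proof of Theorem 4.1.* Fix a training sample satisfying the conclusion of Lemma A.2. The condition on $n$ gives $\varepsilon\le\sqrt{6d}$, so $\varepsilon\le\frac52H$ and $\varepsilon\le\frac54G$. For a test pair, set
$$
Z=x-\mu_{y_*},\qquad r_i=\|x-\mu_i\|,\qquad s_i=\|x-\hat\mu_i\|,\qquad T=\|Z\|+h+\sqrt{2\log K}.
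$$
Then $\mathbf P(x)=p(r)$, $\widehat{\mathbf P}(x)=p(s)$, $|r_i-s_i|\le\varepsilon$, and $\mathbb E\|Z\|^2=d$. By (1), some $j$ has $r_j\le\|Z\|+h$, and hence $s_j\le\|Z\|+h+\varepsilon$. Keeping only the $j$th term of each normalizer yields
$$
W(r)\ge Ke^{-T^2/2},\qquad W(s)\ge Ke^{-(T+\varepsilon)^2/2}.\tag{5}
$$
Next, average $\rho^2(y_*,\hat y_*)\le2\rho^2(y_*,y_i)+2\rho^2(\hat y_*,y_i)$ with weights $p_i(s)$. Since $\hat y_*$ minimizes $\Psi_{p(s)}$,
$$
\rho^2(y_*,\hat y_*)\le4\Psi_{p(s)}(y_*).\tag{6}
$$

**General metrics.** Squared distances lie in $[0,D^2]$, so $\Psi_{p(s)}(y_*)\le\Psi_{p(r)}(y_*)+D^2\,\mathrm{TV}(p(r),p(s))$. By (5), Lemma A.1(b) applies. Taking expectations in (6) and using $\mathbb ET\le H$ gives
$$
\mathbb E\,\rho^2(y_*,\hat y_*)\le\mathcal C_\Lambda+4D^2\varepsilon(H+\varepsilon/2)\le\mathcal C_\Lambda+9D^2H\varepsilon ,
$$
which is (3).

**Metrics controlled by the features.** Here $\rho(y_*,y_i)\le L\|\mu_{y_*}-\mu_i\|\le L(\|Z\|+s_i+\varepsilon)$. By (5) and Lemma A.1(a), $\sum_ip_i(s)s_i^2\le(T+\varepsilon)^2$. Minkowski's inequality with weights $p(s)$ then gives $\Psi_{p(s)}(y_*)\le L^2(\|Z\|+T+2\varepsilon)^2$. Using (6) and Minkowski's inequality over the test pair,
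$$
\mathbb E\,\rho^2(y_*,\hat y_*)\le4L^2(G+2\varepsilon)^2=4L^2G^2+16L^2\varepsilon(G+\varepsilon)\le4L^2G^2+36L^2G\varepsilon ,
$$
which is (4). The cap holds because $\rho\le D$. ∎

### A.2 Existence of the observed set

We combine farthest-point selection [9] with the standard volume comparison, which is also used in [1]. Start from any label. Until there are $K$ labels, add an unused one whose mean is farthest from the means already chosen.

Let $t$ be the left side of (1) for this set, and suppose that $t>0$. A label attaining $t$ was available at every step, so the chosen means are pairwise at least $t$ apart. The open balls of radius $t/2$ around them are disjoint and lie in a ball of radius $R+t/2$. Hence $K(t/2)^d\le(R+t/2)^d$, which rearranges to $t\le h$. ∎
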